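\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
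\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Estimating Fr\'echet Means on Compact Manifolds:\\
Pointwise Root-$n$ Rates for Analytic Losses,\\
No Universal Rate for Intrinsic Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Empirical Fr\'echet means can converge slowly, and near a distribution with several means no estimator is uniformly accurate. We ask whether slow convergence is unavoidable at a \emph{fixed} distribution. For every real analytic loss on a compact analytic manifold, we construct one estimator that recovers the entire mean set at rate $n^{-1/2}$ in Hausdorff distance at every distribution, whether its mean is regular, smeary or nonunique. Only the constant depends on the distribution. A second estimator is asymptotically normal at this rate whenever the mean is unique. These results cover extrinsic and diffusion means on compact analytic manifolds. The intrinsic mean on a compact Riemannian manifold without boundary behaves in the opposite way: given any estimator and any rate, a Baire-generic density has a unique mean that is not estimated at that rate. Likewise, no rate holds at all distributions for Procrustes means in dimension at least three, or for Wasserstein barycenters in dimension at least two.
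\end{abstract}

\section{Introduction}

Directions, shapes and probability measures are examples of data that cannot be averaged as vectors are \citep{MJ00,DM16}. The standard substitute goes back to \citet{Fr48}. Given a loss $\rho$ on a metric space $(\X,d)$, the \emph{Fr\'echet mean set} of a distribution $P$ is
\[
\M(P)=\argmin_{x\in\X}F_P(x),\qquad F_P(x)=\E_{X\sim P}[\rho(x,X)].
\]
On a manifold, the squared geodesic distance gives the intrinsic mean, the squared chordal distance gives the extrinsic mean, and the negative logarithm of the heat kernel gives the diffusion mean \citep{EHHS23}. Procrustes means and Wasserstein barycenters are further instances.

The usual estimator from i.i.d.\ observations $X_1,\dots,X_n\sim P$ is the mean set $\M(P_n)$ of the empirical measure. If $F_P$ has a unique minimizer with nonsingular Hessian, then under regularity conditions this estimator is asymptotically normal at rate $n^{-1/2}$ \citep{BP05}. Both requirements can fail. At a degenerate minimum the empirical mean slows down. This effect, called \emph{smeariness}, was found on the circle by \citet{HH15} and on spheres by \citet{EH19}; see \citet{Pal26} and \citet{Na26} for recent work. If there are several minimizers, $\M(P_n)$ may miss most of them. Passing to near-minimizers restores consistency in Hausdorff distance \citep{BJ25}, and confidence sets are available \citep{Mi26}. The accuracy of a set of near-minimizers, however, is again governed by the growth of $F_P$ \citep{CHT07}.

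\citet{HEH24} asked whether a different estimator can escape such effects. For losses that recover the location of a point mass, they proved that no estimator is uniformly accurate near a distribution with several means. They then examined the five notions of mean named above and described two symptoms for the empirical mean: either the constant blows up, or the rate itself becomes slower. In their lower bound the unfavorable distribution changes with $n$. The bound is therefore compatible with an estimator whose error is $C_P/\sqrt n$ at every $P$. It leaves open whether slow rates belong to the estimation problem or only to the plug-in method.

\paragraph*{Contribution of this work.}
We show that the answer depends on the regularity of the loss, and that both extremes occur for means in common use.

For a real analytic loss on a compact analytic manifold, slow rates can be avoided altogether. A single estimator recovers $\M(P)$ in Hausdorff distance at rate $n^{-1/2}$ for \emph{every} $P$, with a constant that depends on $P$ (Theorem~\ref{thm:rootn}). No uniqueness, growth, density or support condition is imposed, and $\M(P)$ may be a singular set of unknown dimension. The reason is a deterministic fact: although the map $P\mapsto\M(P)$ is in general discontinuous, it is Lipschitz on each of countably many closed classes that together contain all distributions. A second, explicit estimator satisfies a $\sqrt n$ central limit theorem whenever the mean is unique, whatever the order of smeariness (Theorem~\ref{thm:clt}).

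For losses with kinks, in the sense of Definition~\ref{def:kink}, no rate holds at all distributions with a unique mean (Theorem~\ref{thm:norate}). This applies to intrinsic means on every complete Riemannian manifold that has a cut point, to Procrustes means of shapes in dimension at least three, and to Wasserstein barycenters in dimension at least two. For intrinsic means of compactly supported distributions on a complete analytic Riemannian manifold we obtain a dichotomy. Either the rate $n^{-1/2}$ is attainable at every distribution or no rate is, and the first case holds exactly when there are no cut points (Theorem~\ref{thm:intrinsic}).

\paragraph*{Outline.}
Section~\ref{sec:main} states the general theorems and gives the statistical arguments. Section~\ref{sec:ex} applies them to the five notions of mean. Section~\ref{sec:disc} comments on their scope. The algebraic and geometric proofs are in the appendix.

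\paragraph*{Notation.}
Manifolds are connected, of positive dimension and without boundary. Analytic means real analytic. We write $\PC(\Y)$ for the Borel probability measures on $\Y$, $\TV$ for the total variation distance, $d_H$ for the Hausdorff distance and $B(x,r)$ for an open ball. A unique mean of $P$ is denoted by $\bar P$, a measurable selection from $\M(P_n)$ by $\bar P_n$, and $F_n=F_{P_n}$. Estimators and tests are measurable functions of the sample. A property is \emph{generic} in a Baire space if it holds on a dense $G_\delta$ set.

\section{Main Results}\label{sec:main}

A \emph{loss} is a continuous function $\rho\colon\X\times\X\to\R$ on a separable metric space. Following \citet{HEH24}, we call it \emph{honest} if $\M(\delta_x)=\{x\}$ for all $x$. The next assumption is in force throughout this section. For compact $\X$ it holds with $\Y=K=\X$.

\begin{assumption}\label{ass:C}
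The sets $\Y,K\subseteq\X$ are nonempty and compact, and $\emptyset\neq\M(P)\subseteq K$ for every $P\in\PC(\Y)$.
\end{assumption}

Weak convergence in $\PC(\Y)$ implies uniform convergence of Fr\'echet functions on $K$. Hence, for the weak topology,
\begin{equation}\label{eq:graph}
\{(P,x)\in\PC(\Y)\times K: x\in\M(P)\}\quad\text{is compact.}
\end{equation}
In particular, $\{P:\M(P)\subseteq V\}$ is weakly open, and thus open in total variation, for every open $V\subseteq\X$.

\subsection{Analytic Losses}

\begin{assumption}\label{ass:A}
The space $\X$ is an analytic manifold and $\rho$ is analytic on $\X\times\X$. The metric $d$ induces the manifold topology and is locally bounded by a multiple of the Euclidean distance in charts.
\end{assumption}

\begin{theorem}[Parametric rate at every distribution]\label{thm:rootn}
Under Assumptions~\ref{ass:C} and~\ref{ass:A} there are estimators $\hat\M_n$, with values in the nonempty compact subsets of $K$, with the following property. For every $P\in\PC(\Y)$ there is $C_P\in(0,\infty)$ such that
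\begin{equation}\label{eq:tail}
\PP_P\Big(\sqrt n\,d_H\big(\hat\M_n,\M(P)\big)>t\Big)\le C_P\,e^{-t/C_P}
\qquad\text{for all } n\ge1,\ t>0 .
\end{equation}
In particular, $\E_P[d_H(\hat\M_n,\M(P))^p]=O(n^{-p/2})$ for every $P\in\PC(\Y)$ and $p\ge1$.
\end{theorem}

The theorem rests on the following structural result, which is proved in the appendix.

\begin{proposition}[Mean sets are countably Lipschitz]\label{prop:lip}
Under Assumptions~\ref{ass:C} and~\ref{ass:A} there is a continuous map $\Phi$ from $\Y$ to the closed unit ball of a separable Hilbert space such that, for the pseudometric $\dd(P,Q)=\|\int\Phi\,\mathrm d(P-Q)\|$, the following holds. There are nonempty $\dd$-closed sets $\PC_1,\PC_2,\dots$ with union $\PC(\Y)$ and constants $L_j<\infty$ such that
\[
d_H\big(\M(P),\M(Q)\big)\le L_j\,\dd(P,Q)\qquad\text{for all } j \text{ and all } P,Q\in\PC_j .
\]
\end{proposition}

The estimator identifies the first class that contains $P$. This also makes pointwise inference possible.

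\begin{corollary}\label{cor:inf}
Under Assumptions~\ref{ass:C} and~\ref{ass:A} there are statistics $\hat L_n$ such that the following holds at every $P\in\PC(\Y)$.
\begin{itemize}
\item[(i)] With probability tending to one, $\hat L_n$ equals a constant that depends only on $P$. For all $s>0$,
\[
\limsup_{n\to\infty}\PP_P\Big(d_H\big(\hat\M_n,\M(P)\big)>(2s+1)\hat L_n/\sqrt n\Big)\le 2e^{-s^2/8}.
\]
\item[(ii)] The rule that declares the mean unique if and only if $\diam\hat\M_n\le n^{-1/4}$ is correct with probability tending to one.
\end{itemize}
\end{corollary}

\begin{remark}[Comparison with the uniform lower bound]
For an honest loss, \citet[Theorem 2.5]{HEH24} forces $C_P$ to be unbounded near every distribution with several means. Theorem~\ref{thm:rootn} shows that, for analytic losses, the constant is the only thing that has to deteriorate. A similar gap between pointwise and minimax rates is known for finite mixtures \citep{HK18}. Like Hodges' estimator, $\hat\M_n$ begins with a selection step. The difficulty is to find countably many classes to select from, since the mean sets and their singularities vary in continuous families and the model is nonparametric.
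\end{remark}

\begin{remark}[Origin of the tools]
For analytic families with finitely many parameters, statements in the spirit of Proposition~\ref{prop:lip} belong to equisingularity theory \citep{Ve76,PP17}, where repeated Weierstrass preparation is a standard device. Here the parameter is infinite-dimensional, and two members of a class need not be joined by a path within it. We compare them directly, by eliminating one variable at a time with control of relative errors (Lemma~\ref{lem:elim}). That lemma adapts the method of \citet{Co69}; see \citet{Fl11} for the corresponding theory over valued fields.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rootn} and Corollary~\ref{cor:inf}]
We may assume $L_j\ge\max(1,\diam K)$. Fix a dense sequence in each $\PC_j$. Let $\hat\jmath$ be the least $j$ with $\dd(P_n,\PC_j)\le n^{-1/4}$; it exists because $P_n$ lies in some class. Let $\hat Q$ be the first member of the dense sequence in $\PC_{\hat\jmath}$ with $\dd(P_n,\hat Q)\le\dd(P_n,\PC_{\hat\jmath})+1/n$. Define
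\[
\hat\M_n=\M(\hat Q),\qquad \hat L_n=L_{\hat\jmath}.
\]
All these distances are continuous in the sample, so the choices are measurable.

Fix $P$ and let $j_0$ be the least index with $P\in\PC_{j_0}$. The classes are closed, so there is $n_0$ with $\dd(P,\PC_j)>2n_0^{-1/4}$ for all $j<j_0$. If $n\ge n_0$ and $\dd(P_n,P)\le n^{-1/4}$, then $\hat\jmath=j_0$, and therefore
\[
d_H\big(\hat\M_n,\M(P)\big)\le L_{j_0}\,\dd(\hat Q,P)\le L_{j_0}\big(2\,\dd(P_n,P)+1/n\big).
\]
The centered vectors $\Phi(X_i)-\E\Phi(X_i)$ have norm at most $2$. Hoeffding's inequality in Hilbert space \citep[Theorem 3.5]{Pi94} gives $\PP_P(\sqrt n\,\dd(P_n,P)>s)\le2e^{-s^2/8}$. For $n\ge n_0$ we obtain $\PP_P(\hat\jmath\ne j_0)\le 2e^{-\sqrt n/8}$ and
\[
\PP_P\Big(\sqrt n\,d_H\big(\hat\M_n,\M(P)\big)>(2s+1)L_{j_0}\Big)\le2e^{-s^2/8}+2e^{-\sqrt n/8}.
\]
This proves Corollary~\ref{cor:inf}(i). The left-hand side vanishes for $s\ge\sqrt n$, so the last term may be replaced by $2e^{-s/8}$. For $n<n_0$ the scaled error is at most $\sqrt{n_0}\diam K$. This proves \eqref{eq:tail}. Finally, Corollary~\ref{cor:inf}(ii) follows from $|\diam A-\diam A'|\le2d_H(A,A')$.
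\end{proof}

\subsection{Asymptotic Normality under Smeariness}

For a unique mean there is a more explicit construction. It yields a limit law and does not require analyticity.

\begin{definition}[Finite order]
Let $\X$ be a compact Riemannian manifold with geodesic distance $d$. The mean of $P$ has \emph{finite order} if it is unique, $F_P$ is $C^\infty$ near $\bar P$, and $F_P(x)-F_P(\bar P)\ge c\,d(x,\bar P)^{k_0}$ on $\X$ for some $c,k_0>0$.
\end{definition}

\begin{theorem}[Removing smeariness]\label{thm:clt}
Let $\X$ be a compact Riemannian manifold, let $\rho$ be Lipschitz, and fix $\eta\in(0,1/2)$. There are estimators $\hat\mu_n\colon\X^n\to\X$ such that the following holds for every $P$ whose mean has finite order.
\begin{itemize}
\item[(i)] $d(\hat\mu_n,\bar P)=O_P(n^{-1/2+\eta})$.
\item[(ii)] If $\rho$ is $C^\infty$ on a neighborhood of $\{\bar P\}\times\supp P$, then in every chart $\phi$ around $\bar P$,
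\[
\sqrt n\,\big(\phi(\hat\mu_n)-\phi(\bar P)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma)
\]
for a positive semidefinite matrix $\Sigma$. If moreover the Hessian $H$ of $F_P$ at $\bar P$ is nonsingular, then $\Sigma=H^{-1}\operatorname{Cov}[\nabla_x\rho(\bar P,X)]H^{-1}$, as for the empirical mean.
\end{itemize}
If $\X$ and $\rho$ are analytic, then the conclusion of (ii) holds for every $P$ with a unique mean.
\end{theorem}

The empirical mean solves $\nabla F_n=0$, which is ill-conditioned at a smeary mean. The next lemma provides a well-conditioned equation instead. Since the coefficients are rational, there are only countably many candidates, and the data can choose among them.

\begin{lemma}[A regular equation for a degenerate minimum]\label{lem:deflate}
Let $f$ be $C^\infty$ near $0\in\R^m$ with $f(x)-f(0)\ge c|x|^{k_0}$ near $0$, for some $c,k_0>0$. There are $k\ge1$ and a vector $q=(q_1,\dots,q_m)$ of polynomials with rational coefficients in variables $T_\gamma$, $1\le|\gamma|\le k$, such that
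\[
\Psi(x)=q\big((\partial^\gamma f(x))_{1\le|\gamma|\le k}\big)
\quad\text{satisfies}\quad\Psi(0)=0,\quad\det D\Psi(0)\ne0 .
\]
\end{lemma}

\begin{remark}[Related constructions]
\citet{LL18} restore the parametric rate in moment models by adding derivative conditions, when the form of the degeneracy is known. In numerical analysis, \emph{deflation} regularizes a multiple zero that is isolated over $\C$ \citep{LVZ06,GY17}. Lemma~\ref{lem:deflate} needs only real growth. It covers $f(x)=|x|^4$, whose complex critical points are not isolated for $m\ge2$; there one can take $\Psi=\nabla\Delta f$. The proof, given in the appendix, exponentiates a derivation, an idea from \citet{Za65}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Construction.} Choose finitely many charts $\phi_l\colon U_l\to\R^m$, each onto $\R^m$, such that the preimages $K_l$ of the closed unit ball cover $\X$. For $k\ge1$ choose a kernel in $C_c^\infty(\R^m)$ with integral one and vanishing moments of orders $1,\dots,\lceil(k+2)/\eta\rceil$. Let $G_{n,l,k}$ be the convolution of $F_n\circ\phi_l^{-1}$ with this kernel at bandwidth $h=n^{-\eta/(k+2)}$.

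A \emph{system} is a triple $(l,k,q)$, where $q$ is a vector of $m$ rational polynomials in $(T_\gamma)_{1\le|\gamma|\le k}$. Enumerate all systems, starting with the gradient systems $k=1$, $q=(T_{e_1},\dots,T_{e_m})$. For a system put $\hat\Psi=q((\partial^\gamma G_{n,l,k})_\gamma)$ and $\tau_n=1/\log(n+1)$. \emph{Accept} the system if $\bar P_n\in U_l$ and
\[
d(\bar P_n,K_l)\le\tau_n,\qquad|\hat\Psi(\phi_l(\bar P_n))|\le\tau_n,\qquad|\det D\hat\Psi(\phi_l(\bar P_n))|\ge\tau_n .
\]
Take the first accepted system among the first $n$. Perform $n$ Newton steps for $\hat\Psi=0$, starting at $\phi_l(\bar P_n)$, and let $\hat\mu_n$ be the preimage of the result. If no system is accepted or a step is undefined, put $\hat\mu_n=\bar P_n$.

\emph{Selection.} A bounded class that is Lipschitz in a bounded Euclidean parameter is Donsker \citep[Example 19.7]{vdV98}. Hence $\|F_n-F_P\|_\infty=O_P(n^{-1/2})$, and the growth condition gives $d(\bar P_n,\bar P)=O_P(n^{-1/(2k_0)})$.

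Fix a system. If $\bar P\notin K_l$, it is rejected with probability tending to one. Otherwise put $\mu=\phi_l(\bar P)$, read $F_P$ and $F_n$ in this chart, and write $G=G_{n,l,k}$ and $\Psi=q((\partial^\gamma F_P)_\gamma)$. On a small closed ball $B$ around $\mu$, smoothing changes each fixed derivative of $F_P$ by $O(h^{(k+2)/\eta})=O(1/n)$. Thus
\begin{equation}\label{eq:smooth}
\|G-F_P\|_{C^{k+2}(B)}\le Ch^{-(k+2)}\|F_n-F_P\|_\infty+O(1/n)=O_P(n^{-1/2+\eta}),
\end{equation}
and $\|\hat\Psi-\Psi\|_{C^2(B)}$ has the same order. The three tested quantities therefore differ from $0$, $|\Psi(\mu)|$ and $|\det D\Psi(\mu)|$ by $o_P(\tau_n)$.

Call the system \emph{valid} if $\bar P\in K_l$, $\Psi(\mu)=0$ and $\det D\Psi(\mu)\neq0$. We have shown that the probability of acceptance tends to one for a valid system and to zero for any other. By Lemma~\ref{lem:deflate} a valid system exists. Only finitely many systems precede the first valid one, so it is selected with probability tending to one. From now on we consider this system.

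\emph{Expansion.} By $C^2$ convergence and the inverse function theorem, there is a deterministic $r>0$ for which the following holds with probability tending to one. The map $\hat\Psi$ has a zero $x_n=\mu+o_P(1)$, and every Newton step started within distance $r$ of $x_n$ at least halves the distance to $x_n$. Expanding $\hat\Psi(x_n)=0$ around $\mu$ gives
\begin{equation}\label{eq:lin}
\phi_l(\hat\mu_n)-\mu=-\big(D\Psi(\mu)^{-1}+o_P(1)\big)\hat\Psi(\mu)+O_P(2^{-n}).
\end{equation}
Together with \eqref{eq:smooth} this proves (i).

Under the hypothesis of (ii), shrink $B$ so that $\rho$ is smooth near $\phi_l^{-1}(B)\times\supp P$. The Donsker property, applied to the derivatives of $\rho$, gives $\|F_n-F_P\|_{C^{k+1}(B)}=O_P(n^{-1/2})$. Hence, for $|\gamma|\le k$,
\[
\partial^\gamma(G-F_P)(\mu)=\partial^\gamma(F_n-F_P)(\mu)+O_P(hn^{-1/2})+O(1/n).
\]
By the delta method, $\hat\Psi(\mu)=\sum_\gamma b_\gamma\,\partial^\gamma(F_n-F_P)(\mu)+o_P(n^{-1/2})$, where $b_\gamma$ is $\partial q/\partial T_\gamma$ evaluated at the derivatives of $F_P$ at $\mu$. Now \eqref{eq:lin} and the central limit theorem give (ii) in the chart $\phi_l$, with
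\[
\Sigma=\operatorname{Cov}\Big[D\Psi(\mu)^{-1}\sum_\gamma b_\gamma\,\partial_x^\gamma\rho(\bar P,X)\Big].
\]
Other charts follow by the delta method. If $H$ is nonsingular, the first valid system is a gradient system, which gives the stated formula.

Finally, if $\rho$ is analytic then so is $F_P$. \L{}ojasiewicz's inequality \citep[Section 6]{BM88} bounds $F_P-\min F_P$ from below by a multiple of a power of the distance to its zero set. So every unique mean has finite order.
\end{proof}

\subsection{Losses with Kinks}

The next definition abstracts the behavior of a squared distance in the presence of cut points.

\begin{definition}[Kink region]\label{def:kink}
Let $U\subseteq\Y$ be open in $\X$ and identified, by a homeomorphism, with an open ball in some $\R^m$, $m\ge1$. We call $U$ a \emph{kink chart} if
\begin{itemize}
\item[(K1)] for some $C$, the function $x\mapsto\rho(x,y)-C|x|^2$ is concave on $U$ for every $y\in\Y$;
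\item[(K2)] $\rho(\cdot,z)$ is convex on $U$ for every $z\in U$;
\item[(K3)] for every $x\in U$ there is $y\in\Y$ such that $\rho(\cdot,y)$ is not differentiable at $x$.
\end{itemize}
The \emph{kink region} $\Omega$ is the union of all kink charts.
\end{definition}

\begin{assumption}\label{ass:K}
The loss is honest, $\Omega\ne\emptyset$, and $\lambda$ is a finite Borel measure with support $\Y$. The set $\mathcal D=\{P\in\PC(\Y):P\ll\lambda,\ \M(P)\subseteq\Omega\}$ carries the total variation distance.
\end{assumption}

\begin{theorem}[No universal rate]\label{thm:norate}
Under Assumptions~\ref{ass:C} and~\ref{ass:K}, $\mathcal D$ is a nonempty Baire space, and the following holds.
\begin{itemize}
\item[(i)] Let $0<r_n\to0$, and let $\hat\mu_n$ be any estimators with values in a metric space that contains $\X$ isometrically. Then a generic $P\in\mathcal D$ has a unique mean and
\begin{equation}\label{eq:norate}
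\limsup_{n\to\infty}\ \PP_P\big(d(\hat\mu_n,\bar P)>r_n\big)\ge\tfrac12 .
\end{equation}
\item[(ii)] Let $\chi_n\colon\Y^n\to[0,1]$ be tests with $\limsup_n\E_P\chi_n\le\alpha$ for every $P\in\mathcal D$ with several means. Then a generic $P\in\mathcal D$ has a unique mean and $\liminf_n\E_P\chi_n\le\alpha$.
\end{itemize}
\end{theorem}

The distribution in \eqref{eq:norate} does not depend on $n$. Applying (i) with $\sqrt{r_n}$ shows that the error is generically not $O_P(r_n)$. Set-valued estimators are included, because $\X$ embeds isometrically in its space of nonempty compact subsets. The geometric input is the following lemma, proved in the appendix.

\begin{lemma}[Dense nonuniqueness]\label{lem:dense}
Under Assumptions~\ref{ass:C} and~\ref{ass:K}, the distributions with several means are dense in $\mathcal D$.
\end{lemma}

\begin{remark}[Comparison with earlier negative results]
\citet{HL26} prove that nonuniqueness is dense for intrinsic means on complete, noncontractible, finite-dimensional Alexandrov spaces. They combine the fact that a mean avoids the cut locus of an atom \citep{LB14} with a topological obstruction. Lemma~\ref{lem:dense} uses ingredients of the same two kinds. Its obstruction is local, so it also covers contractible spaces and other losses, and it stays within absolutely continuous distributions. The logarithmic rates in \citet[Section 3.2]{HEH24} and \citet{Kr21} concern the empirical mean only. Arbitrarily slow rates for all estimators are classical in density estimation \citep{De83}, and category arguments for tests appear in \citet{DP94}.
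\end{remark}

We state the statistical step separately, since it is used twice.

\begin{lemma}\label{lem:baire}
Let $\mathcal C$ be a Baire space and let $\omega\mapsto P_\omega\in\PC(\Y)$ be continuous in total variation. Call $x\in\X$ \emph{attainable at} $\omega$ if, for every neighborhood $V$ of $x$, the point $\omega$ lies in the closure of $\{\omega':\M(P_{\omega'})\subseteq V\}$. Suppose that the $\omega$ with two distinct attainable points are dense. Then, for $r_n$ and $\hat\mu_n$ as in Theorem~\ref{thm:norate}(i) and generic $\omega$, the distribution $P_\omega$ has a unique mean and satisfies \eqref{eq:norate}.
\end{lemma}

\begin{proof}
Let $O_N$ be the set of $\omega$ for which there are $n\ge N$, $x\in\X$ and $\eps\in(r_n,1/N)$ with
\[
\M(P_\omega)\subseteq B(x,\eps)\qquad\text{and}\qquad\PP_{P_\omega}\big(d(\hat\mu_n,x)\ge2\eps\big)>\tfrac12-\tfrac1N .
\]
This set is open, by \eqref{eq:graph} and because $\TV(P^{\otimes n},Q^{\otimes n})\le n\TV(P,Q)$.

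Let $x_1\ne x_2$ be attainable at $\omega$. Choose $0<\eps<\min\{1/N,d(x_1,x_2)/4\}$ and $n\ge N$ with $r_n<\eps$. The two events $\{d(\hat\mu_n,x_i)\ge2\eps\}$ cover the sample space, so one of them has probability at least $1/2$ under $P_\omega$. Its probability exceeds $1/2-1/N$ on a neighborhood of $\omega$. Since the corresponding $x_i$ is attainable, $\omega$ lies in the closure of $O_N$. Thus $O_N$ is dense.

On $\bigcap_NO_N$ the mean set has diameter zero, and the triangle inequality gives \eqref{eq:norate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norate}]
The set $\mathcal D$ is open in the complete metric space of $\lambda$-densities, so it is a Baire space. For $z\in\Y$ define probability measures
\begin{equation}\label{eq:nu}
\nu_z^0=\delta_z,\qquad\nu_z^h(\mathrm dy)\propto(h-d(z,y))_+\,\lambda(\mathrm dy)\quad(0<h\le1).
\end{equation}
They are weakly continuous in $(z,h)\in\Y\times[0,1]$. By honesty and \eqref{eq:graph}, $\nu_x^h\in\mathcal D$ for $x\in\Omega$ and small $h>0$. So $\mathcal D\neq\emptyset$.

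Let $P\in\mathcal D$, $x\in\M(P)$ and $t\in(0,1]$. By honesty, $x$ is the only mean of $(1-t)P+t\delta_x$ \citep[Lemma 2.4]{HEH24}. For small $h>0$, all means of $(1-t)P+t\nu_x^h$ therefore lie in any prescribed neighborhood of $x$. Hence every mean of $P$ is attainable at $P$, and (i) follows from Lemmas~\ref{lem:dense} and~\ref{lem:baire}.

For (ii), the set of $P\in\mathcal D$ with $\E_P\chi_n<\alpha+1/N$ for some $n\ge N$ is open. It is dense by Lemma~\ref{lem:dense}. Intersect these sets over $N$, and use that uniqueness is generic by (i).
\end{proof}

\section{Parametric Rates and Absence of Rates: Examples}\label{sec:ex}

We go through the five notions of mean in the order of \citet{HEH24}. Theorem~\ref{thm:intrinsic} and the propositions of this section are proved in the appendix.

\subsection{Extrinsic Means}

Let $\X$ be a compact analytic submanifold of a Euclidean space and $\rho(x,y)=|x-y|^2$. Theorem~\ref{thm:rootn} applies to every distribution, including those whose Euclidean mean has several nearest points on $\X$. Theorem~\ref{thm:clt}(ii) applies whenever the nearest point is unique. A small example shows the effect of changing the estimating equation.

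\begin{example}[Ellipse]
Let $\X=\{(2\cos u,\sin u)\}$. Suppose that $P$ has Euclidean mean $(3/2,0)$ and that its second coordinate has positive variance. If $(\eps_1,\eps_2)$ is the error of the Euclidean sample mean, then up to additive constants
\[
F_P(u)=3(1-\cos u)^2,\qquad F_n(u)=F_P(u)-4\eps_1\cos u-2\eps_2\sin u .
\]
The mean is $u=0$. The empirical mean solves $F_n'(u)=0$, so $3u^3=2\eps_2+o_P(n^{-1/2})$ and its rate is $n^{-1/6}$. The equation $F_n'''(u)=0$ has the nearby solution $u=-\eps_2/9+o_P(n^{-1/2})$, whose rate is $n^{-1/2}$.
\end{example}

\subsection{Intrinsic Means}

Let $d$ be the geodesic distance and $\rho=d^2$. No curvature condition enters the next result.

\begin{theorem}[Dichotomy for intrinsic means]\label{thm:intrinsic}
Let $\X$ be a complete Riemannian manifold.
\begin{itemize}
\item[(i)] Suppose that some point has a nonempty cut locus. For all estimators $\hat\mu_n$ and all $0<r_n\to0$, there is a compactly supported, absolutely continuous $P$ with a unique mean that satisfies \eqref{eq:norate}. If $\X$ is compact, both parts of Theorem~\ref{thm:norate} hold with $\mathcal D$ the set of all absolutely continuous distributions.
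\item[(ii)] Suppose that all cut loci are empty and that the Riemannian metric is analytic. There are estimators with $d_H(\hat\M_n,\M(P))=O_P(n^{-1/2})$ for every compactly supported $P$.
\end{itemize}
\end{theorem}

Despite (i), Theorem~\ref{thm:clt}(i) improves on the empirical mean in standard smeary examples. On a sphere, if $P$ has density $f$, then $F_P(gx_0)=\int d^2(x_0,y)f(gy)\,\mathrm dy$ for every rotation $g$. So $F_P$ is analytic when $f$ is. For each fixed $\eta\in(0,1/2)$, one estimator therefore attains $n^{-1/2+\eta}$ at all analytic densities with a unique mean.

The same estimator attains this rate in the example of \citet{EH19}, where the empirical mean has rate $n^{-1/6}$. There $P$ mixes an atom at the north pole, which is the unique mean, with the uniform law on the southern hemisphere. The Fr\'echet functions of the two hemispheres add up to a constant, so $F_P$ is analytic near the north pole and the mean has finite order.

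The next result shows that analyticity cannot be weakened to smoothness in Theorem~\ref{thm:rootn}, and that the growth condition cannot be dropped from Theorem~\ref{thm:clt}.

\begin{proposition}[Smoothness does not suffice]\label{prop:circle}
On the circle $\R/2\pi\mathbb Z$, let either
\begin{itemize}
\item[(a)] $\rho=d^2$, or
\item[(b)] $\rho(x,y)=-\kappa(x-y)$, where $\kappa(u)=\exp(-1/(1-u^2))\mathbf 1_{|u|<1}$ for $u\in[-\pi,\pi)$; this loss is honest and $C^\infty$.
\end{itemize}
For all estimators $\hat\mu_n$ and all $0<r_n\to0$, there is a distribution with a positive $C^\infty$ density and a unique mean that satisfies \eqref{eq:norate}.
\end{proposition}

\subsection{Procrustes Means}

For $k>m\ge2$, the shape space $\Sigma_m^k$ is the quotient of the unit sphere of $\R^{m\times(k-1)}$ by the left action of $SO(m)$ \citep{DM16}. Put
\[
\psi(x,y)=\max_{g\in SO(m)}\tr(x^Tgy)\ge0 .
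\]
The quotient distance is $d([x],[y])=\arccos\psi(x,y)$, and the full Procrustes mean belongs to the loss $\rho=1-\psi^2=\sin^2d$. For $m=2$ the space is a complex projective space and $\rho=1-|\langle x,y\rangle_\C|^2$ is analytic, so Theorems~\ref{thm:rootn} and~\ref{thm:clt} apply. The planar case is the only one with a universal rate.

\begin{proposition}\label{prop:proc}
Let $k>m\ge3$, and let $\lambda$ be the image of the uniform measure on the sphere. For all estimators $\hat\mu_n$ and all $0<r_n\to0$, there is $P\ll\lambda$ whose Procrustes mean is unique, has rank $m$, and satisfies \eqref{eq:norate}.
\end{proposition}

For $m\ge3$, a $\sqrt n$ central limit theorem for these means thus needs more than uniqueness and the requirement that the data and the mean lie in the manifold part; compare \citet[Section 3.3]{HEH24}.

\subsection{Diffusion Means}

Let $p_t$ be the heat kernel of a compact Riemannian manifold and $\rho=-\log p_t$, for a fixed $t>0$. Diffusion means can be smeary or nonunique \citep{EHHS23}. \citet[Section 3.4]{HEH24} left open how far they suffer from slow rates. On analytic manifolds, such as round spheres, flat tori and compact symmetric spaces, they need not suffer from them at all.

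\begin{corollary}
On a compact analytic Riemannian manifold, for each $t>0$, there are estimators of the diffusion mean set that satisfy \eqref{eq:tail} at every distribution. There are also point estimators that are asymptotically normal at rate $n^{-1/2}$ whenever the diffusion mean is unique.
\end{corollary}

\begin{proof}
Let $\Delta$ be the Laplacian of $\X\times\X$. The eigenfunction expansion of $p_t$ gives $\|\Delta^jp_t\|_{L^2}\le C^{j+1}j!$ for all $j$. By \citet{KN62}, the weaker bound $C^{j+1}(2j)!$ already implies analyticity. Since $p_t>0$, the loss is analytic, and Theorems~\ref{thm:rootn} and~\ref{thm:clt} apply.
\end{proof}

\subsection{Wasserstein Barycenters}

The $2$-Wasserstein space over the real line is isometric to a convex subset of a Hilbert space. The empirical barycenter there has the parametric rate under a second moment condition. In higher dimension, \citet{Kr21} gave an example in which the empirical barycenter converges at most logarithmically. The next result covers every estimator and every rate.

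\begin{proposition}\label{prop:wass}
Let $m\ge2$ and let $d$ be the $2$-Wasserstein distance over $\R^m$. For all estimators $\hat\mu_n$ with values in the Wasserstein space and all $0<r_n\to0$, there is a distribution $P$ on the measures $\frac12(\delta_y+\delta_{-y})$, $|y|\le1$, that has a unique Wasserstein barycenter and satisfies \eqref{eq:norate}.
\end{proposition}

\section{Discussion}\label{sec:disc}

Smeariness of the empirical mean does not by itself show that the mean must be estimated slowly. On a compact analytic Riemannian manifold, the diffusion mean at any positive time can be estimated at the parametric rate at every distribution, while the intrinsic mean admits no universal rate. The same division applies to detecting nonuniqueness, which \citet{El20} and \citet{HEH24} raise as a practical problem. A procedure that is consistent at every distribution exists for the former mean (Corollary~\ref{cor:inf}) and does not exist for the latter (Theorem~\ref{thm:intrinsic}).

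These statements have limits. The positive results are pointwise. Near a degenerate distribution the selection step may need a very large sample, and the uniform lower bound of \citet{HEH24} remains in force. Theorem~\ref{thm:rootn} is an existence result, and we make no claim about the computational cost of either estimator. The negative results hold along a subsequence of sample sizes. They are compatible with central limit theorems under regularity conditions near the cut locus, and they show that some condition beyond uniqueness is needed for any method to have a rate.

\small
\normalsize

\appendix
\section{Deferred Proofs}

\subsection{Mean Sets Are Countably Lipschitz}

We begin with a version of real quantifier elimination that preserves values up to a relative error, and not only signs. Below, $b'=(1+O(\eps))b$ means $|b'-b|\le C\eps|b|$. In particular, $b=0$ forces $b'=0$.

\begin{lemma}[Elimination with relative errors]\label{lem:elim}
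Let $a=(a_1,\dots,a_M)$ and $w$ be variables. For every finite $\mathcal G\subset\R[a,w]$ there are a finite $\mathcal Q\subset\R[a]$ and $C,\eps_0>0$ with the following property. Let $0\le\eps\le\eps_0$ and let $a,a'\in\R^M$ satisfy
\[
|q(a')-q(a)|\le\eps|q(a)|\qquad\text{for all }q\in\mathcal Q .
\]
Then for every $w\in\R$ there is $w'\in\R$ with
\[
|g(a',w')-g(a,w)|\le C\eps|g(a,w)|\qquad\text{for all }g\in\mathcal G .
\]
\end{lemma}

\begin{proof}
Call $S\subseteq\R^{M+1}$ \emph{liftable} if the assertion holds, for every finite $\mathcal G$, when it is restricted to $(a,w)\in S$. Subsets and finite unions of liftable sets are liftable. The set $S_0=\{w=0\}$ is liftable: take $\mathcal Q=\{g(\cdot,0):g\in\mathcal G\}$ and $w'=0$. For $p\in\R[a,w]$ put
\[
Z(p)=\{(a,w):p(a,w)=0,\ p(a,\cdot)\not\equiv0\}.
\]
All implied constants depend only on the polynomials involved, and $\eps$ is taken small.

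\emph{Step 1: Taylor expansion without cancellation.} Let $h$ be a real polynomial in one variable and let $s\ne0$. Suppose that each of $h,h',h'',\dots$ either vanishes identically or has no zero in $(w-|s|,w+|s|)$. Then
\begin{equation}\label{eq:nocancel}
|h^{(k)}(w-s)|\,|s|^k\le C|h(w)|\qquad\text{for all }k\ge0,
\end{equation}
where $C$ depends only on a bound for the degree. Indeed, $|h|$ is monotone on the interval. Let $I$ be a half of the interval, with endpoint $w$, on which $|h|\le|h(w)|$. By scaling and the equivalence of norms on polynomials of bounded degree,
\[
|s|\,|h'(w)|\le C\int_I|h'|\le C|h(w)| .
\]
Iterating gives $|s|^k|h^{(k)}(w)|\le C|h(w)|$ for all $k$. Taylor's formula at $w$ then gives \eqref{eq:nocancel}.

\emph{Step 2: Choosing a center.} Let $\mathcal R\subseteq\mathcal G^*$ be finite subsets of $\R[a,w]$. Suppose that $\mathcal R$ is closed under $\partial_w$ and that $Z(r)$ is liftable for every $r\in\mathcal R$. Then $S=S_0\cup\bigcup_{r\in\mathcal R}Z(r)$ is liftable. Take the set $\mathcal Q$ that belongs to $S$ and $\mathcal G^*$, and let $a,a',w$ be as in the statement. The set $\{c:(a,c)\in S\}$ is finite and nonempty. Let $c$ be an element nearest to $w$, and put $s=w-c$. Since $S$ is liftable, there is $c'\in\R$ with
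\begin{equation}\label{eq:center}
g(a',c')=(1+O(\eps))\,g(a,c)\qquad\text{for all }g\in\mathcal G^* .
\end{equation}
If $s\ne0$, then Step 1 applies to $r(a,\cdot)$ for every $r\in\mathcal R$, by the choice of $c$. From \eqref{eq:nocancel} and \eqref{eq:center} we obtain, for $|\tau|\le1$,
\begin{equation}\label{eq:move}
r\big(a',c'+(1+\tau)s\big)=\sum_k\partial_w^kr(a',c')\frac{(1+\tau)^ks^k}{k!}=\big(1+O(\eps+|\tau|)\big)\,r(a,w).
\end{equation}

\emph{Step 3: Every $Z(p)$ is liftable.} We use induction on $e=\deg_wp$. If $p$ does not involve $w$, then $Z(p)$ is empty. Let $e\ge1$ and write $p=p_e(a)w^e+\tilde p$ with $\deg_w\tilde p<e$. The part of $Z(p)$ where $p_e(a)=0$ lies in $Z(\tilde p)$. It remains to treat $(a,w)\in Z(p)$ with $p_e(a)\ne0$.

Let $\mathcal G$ be given. Division with remainder yields $l\ge0$ and polynomial identities
\[
p_e^{\,l}\,g=h_g\,p+r_g,\qquad\deg_wr_g<e,\qquad g\in\mathcal G .
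\]
Let $\mathcal R$ consist of $\partial_wp$, the $r_g$, and all their $w$-derivatives. These have degree less than $e$ in $w$, so Step 2 applies with $\mathcal G^*=\mathcal G\cup\mathcal R\cup\{p,p_e\}$. If $s=0$, take $w'=c'$.

If $s\ne0$, then $b:=s\,\partial_wp(a,w)\ne0$, because $\partial_wp(a,\cdot)\not\equiv0$ and $(a,w)\notin S$. Applying \eqref{eq:nocancel} to $\partial_wp(a,\cdot)$ gives $|\partial_w^kp(a,c)|\,|s|^k\le C|b|$ for $k\ge1$. The same bound holds for $k=0$, because the Taylor terms at $c$ add up to $p(a,w)=0$. Using \eqref{eq:center} for $p$ and its derivatives, we get, for $|\tau|\le1$,
\[
p\big(a',c'+(1+\tau)s\big)=p(a,w+\tau s)+O(\eps|b|)=b\,\big(\tau+O(\tau^2+\eps)\big).
\]
By the intermediate value theorem, $p(a',w')=0$ for some $w'=c'+(1+\tau)s$ with $\tau=O(\eps)$. Now \eqref{eq:move} for $r_g$ and \eqref{eq:center} for $p_e$ give
\[
g(a',w')=\frac{r_g(a',w')}{p_e(a')^l}=(1+O(\eps))\frac{r_g(a,w)}{p_e(a)^l}=(1+O(\eps))\,g(a,w).
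\]

\emph{Step 4: Conclusion.} Let $\mathcal R=\mathcal G^*$ consist of $\mathcal G$ and all $w$-derivatives of its members. By Step 3, Step 2 applies. Take $w'=c'+s$. Use \eqref{eq:center} if $s=0$, and \eqref{eq:move} with $\tau=0$ otherwise.
\end{proof}

Let $(\Theta,\dd)$ be a separable pseudometric space. Let $D\subset\C^m$ be an open polydisc with real center, and put $D_\R=D\cap\R^m$; for $m=0$ both sets are a point. We write $tD$ for the concentric polydisc with radii multiplied by $t$. A \emph{Lipschitz family} on $D$ is a family $(f_\theta)_{\theta\in\Theta}$ of holomorphic functions on $D$, real on $D_\R$, such that
\[
|f_\theta|\le C\quad\text{and}\quad|f_\theta-f_{\theta'}|\le C\,\dd(\theta,\theta')\quad\text{on }D
\]
for some $C$ and all $\theta,\theta'$. A real polynomial in Lipschitz families is again a Lipschitz family.

Given Lipschitz families $f^1,\dots,f^N$, call $A\times B$ a \emph{stable box} if $A\subseteq\Theta$, the set $B\subseteq D_\R$ is open, and there are $C,\eps_0>0$ with the following property. For all $x\in B$ and all $\theta,\theta'\in A$ with $\eps:=\dd(\theta,\theta')\le\eps_0$, there is $x'\in D_\R$ with
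\[
|x'-x|\le C\eps\qquad\text{and}\qquad|f^i_{\theta'}(x')-f^i_\theta(x)|\le C\eps|f^i_\theta(x)|\quad(1\le i\le N).
\]

\begin{lemma}\label{lem:boxes}
For any finite number of Lipschitz families on $D$, the set $\Theta\times D_\R$ is a countable union of stable boxes.
\end{lemma}

\begin{proof}
We use induction on $m$, for all $\Theta$, $D$ and $N$ at once. Split $\Theta$ into finitely many parts according to which $f^i_\theta$ vanish identically. On each part the vanishing families impose no condition and can be discarded. So we may assume that no $f_\theta^i$ vanishes identically. Since $\Theta\times D_\R$ is second countable, it suffices to cover some neighborhood of a given point $(\theta_0,x_0)$ by countably many stable boxes.

If $m=0$, the $f^i_\theta$ are nonzero numbers. They are bounded away from zero on a neighborhood of $\theta_0$, which therefore gives a stable box.

Let $m\ge1$. Choose real affine coordinates $(z,w)\in\C^{m-1}\times\C$, centered at $x_0$, such that no $f^i_{\theta_0}(0,\cdot)$ vanishes identically. Choose a small $r>0$ such that these functions have no zero on $|w|=r$. Then choose a neighborhood $V$ of $\theta_0$ and a polydisc $D'\subset\C^{m-1}$ centered at $0$ such that $E=D'\times\{|w|<r\}$ has compact closure in $D$ and
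\[
|f^i_\theta(z,w)-f^i_{\theta_0}(0,w)|\le\tfrac12|f^i_{\theta_0}(0,w)|\qquad\text{for }\theta\in V,\ z\in D',\ |w|=r .
\]
By Rouch\'e's theorem, the number of zeros of $f^i_\theta(z,\cdot)$ in $|w|<r$, counted with multiplicity, does not depend on $(\theta,z)\in V\times D'$. Let $W^i_\theta(z,\cdot)$ be the monic polynomial with these zeros. Their power sums are
\[
\frac1{2\pi\mathrm i}\oint_{|w|=r}w^k\,\frac{\partial_wf^i_\theta(z,w)}{f^i_\theta(z,w)}\,\mathrm dw .
\]
The denominator is bounded away from zero, and Cauchy's estimates control the numerator. For real $z$ the zeros are symmetric under conjugation. Hence the power sums are Lipschitz families on $D'$, indexed by $V$. By Newton's identities, so are the coefficients of $W^i_\theta$.

Since $|f^i_\theta|$ is bounded below on $|w|=r$ and $\partial_wf^i_\theta$ is bounded on the closure of $E$, the zeros stay uniformly away from the circle. So $|W^i_\theta|$ is also bounded below there. The quotient $u^i_\theta=f^i_\theta/W^i_\theta$ is holomorphic and has no zero in $E$, as in the Weierstrass preparation theorem. On the circle it is uniformly bounded, bounded away from zero, and Lipschitz in $\theta$. The maximum principle in $w$ extends these three bounds to $E$. By Cauchy's estimates,
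\begin{equation}\label{eq:unit}
u^i_{\theta'}(x')=\big(1+O(\dd(\theta,\theta')+|x'-x|)\big)\,u^i_\theta(x)\qquad\text{for }x,x'\in\tfrac34E,\ \theta,\theta'\in V .
\end{equation}

Let $a_\theta(z)$ be the vector of all coefficients of all $W^i_\theta(z,\cdot)$. Then $W^i_\theta(z,w)=g_i(a_\theta(z),w)$ for fixed polynomials $g_i$. Apply Lemma~\ref{lem:elim} to $\mathcal G=\{w,g_1,\dots,g_N\}$ to obtain $\mathcal Q$. By the induction hypothesis, $V\times D'_\R$ is a countable union of boxes $A\times B'$ that are stable for the families $q(a_\theta(z))$, $q\in\mathcal Q$. We claim that each box
\[
A\times\big((B'\cap\tfrac12D')\times(-r/2,r/2)\big)
\]
is stable for $f^1,\dots,f^N$. These boxes cover a neighborhood of $(\theta_0,x_0)$, so the claim completes the proof.

Let $(\theta,(z,w))$ lie in such a box, and let $\theta'\in A$ with $\eps=\dd(\theta,\theta')$ small. Stability of $A\times B'$ gives a real $z'=z+O(\eps)$ with $q(a_{\theta'}(z'))=(1+O(\eps))\,q(a_\theta(z))$ for all $q\in\mathcal Q$. Lemma~\ref{lem:elim} then gives a real $w'=(1+O(\eps))w$ with
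\[
W^i_{\theta'}(z',w')=(1+O(\eps))\,W^i_\theta(z,w)\qquad\text{for all }i .
\]
For small $\eps$ we have $(z',w')\in\frac34E$. Multiplying by \eqref{eq:unit} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Since $\rho$ is analytic and $\Y$ and $K$ are compact, we can cover $K$ by finitely many analytic charts $\phi_l\colon U_l\to(D_l)_\R$ with the following properties. The functions $\rho(\phi_l^{-1}(\cdot),y)$ extend holomorphically to the polydisc $2D_l$, the extension is bounded and continuous on $2D_l\times\Y$, and $\phi_l^{-1}$ is Lipschitz. Let $\Phi(y)\in\bigoplus_lL^2(2D_l)$ be the tuple of these extensions, multiplied by a fixed constant so that $\|\Phi\|\le1$. Then $\Phi$ is continuous and $(\PC(\Y),\dd)$ is separable.

By the mean value property, the holomorphic extensions of $F_P$ and $F_Q$ differ by at most $C\dd(P,Q)$ on each $D_l$. Both minima are attained in $K$, so also $|\min F_P-\min F_Q|\le C\dd(P,Q)$. Therefore
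\[
f_P=F_P-\min F_P
\]
defines a Lipschitz family on each $D_l$, indexed by $\Theta=\PC(\Y)$. On $\X$ we have $f_P\ge0$ and $\M(P)=\{f_P=0\}$.

Apply Lemma~\ref{lem:boxes} in each chart. For given $P$, the open sets $B$ of the boxes $A\times B$ with $P\in A$ cover $K$. Choose finitely many of them that cover $K$, and intersect the corresponding sets $A$. Only countably many such intersections $A^*$ can arise, and they cover $\PC(\Y)$. For each $A^*$ there are $L,\eps_0>0$ with the following property. For all $x\in K$ and $P,Q\in A^*$ with $\dd(P,Q)\le\eps_0$, there is $x'\in\X$ with
\begin{equation}\label{eq:closed}
d(x,x')\le L\,\dd(P,Q)\qquad\text{and}\qquad f_Q(x')\le2f_P(x).
\end{equation}
After decreasing $\eps_0$, all these $x'$ lie in a fixed compact set $K'\subset\bigcup_lU_l$.

Now let $P,Q$ lie in the closure of $A^*$, with $\dd(P,Q)<\eps_0$, and let $x\in\M(P)$. Choose sequences $P^{(i)}\to P$ and $Q^{(i)}\to Q$ in $A^*$, and corresponding points $x_i'\in K'$ as in \eqref{eq:closed}. A subsequence converges to some $x'$. Since $f_{Q^{(i)}}\to f_Q$ uniformly on $K'$, we obtain $f_Q(x')\le2f_P(x)=0$ and $d(x,x')\le L\dd(P,Q)$. Thus $x'\in\M(Q)$, and by symmetry $d_H(\M(P),\M(Q))\le L\dd(P,Q)$. If instead $\dd(P,Q)\ge\eps_0$, the Hausdorff distance is at most $(\diam K/\eps_0)\,\dd(P,Q)$. The closures of the sets $A^*$ are the required classes.
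\end{proof}

\subsection{Regular Equations for Degenerate Minima}

\begin{proof}[Proof of Lemma~\ref{lem:deflate}]
We may assume that $f(0)=0$ and that $k_0$ is an even integer. Put $t_\gamma=\partial^\gamma f(0)$ and $t=(t_\gamma)_{\gamma\ne0}$. For a rational polynomial $q$ in finitely many $T_\gamma$, $\gamma\ne0$, write $q[f](x)=q((\partial^\gamma f(x))_\gamma)$. We must show that the gradients $\nabla q[f](0)$, taken over all $q$ with $q(t)=0$, span $\R^m$. Suppose instead that some $v\ne0$ is orthogonal to all of them. Then
\[
\sigma\big(q(t)\big):=\partial_v\,q[f](0)
\]
is a well-defined derivation from the subring $\mathbb Q[t]\subset\R$ to $\R$; that is, it is additive and obeys the Leibniz rule. In characteristic zero, derivations extend to fraction fields, to purely transcendental extensions and to algebraic extensions. So $\sigma$ extends to a derivation $\R\to\R$. By construction,
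\[
\sigma(t_\gamma)=\sum_iv_i\,t_{\gamma+e_i}.
\]
This also holds for $\gamma=0$, because $f(0)=0$ and $\nabla f(0)=0$.

Let $\sigma$ act on the coefficients of formal power series in $x_1,\dots,x_m$. Then $\mathcal L=\sigma-\partial_v$ is a derivation of $\R[[x]]$. The last display says that $\mathcal L\hat f=0$ for the Taylor series $\hat f=\sum_\gamma t_\gamma x^\gamma/\gamma!$. By the Leibniz rule,
\[
\Lambda\colon\R[[x]]\to\R[[s]],\qquad\Lambda(g)=\sum_{j\ge0}(\mathcal L^jg)(0)\,\frac{s^j}{j!},
\]
is a ring homomorphism that fixes $\mathbb Q$. It satisfies $\Lambda(\hat f)=0$ and $\xi_i:=\Lambda(x_i)=-v_is+O(s^2)$.

Let $p$ be the Taylor polynomial of $f$ of degree $k_0$. The series $\hat f-p$ lies in the ideal generated by the monomials of degree $k_0+1$, so
\begin{equation}\label{eq:small}
\Lambda(p)=O(s^{k_0+1}).
\end{equation}
On the other hand, the growth condition and Taylor's theorem give rational $c',r>0$ such that, for all $x\in\R^m$,
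\begin{equation}\label{eq:growth}
\sum_ix_i^2\le r\quad\Longrightarrow\quad p(x)\ge c'\Big(\sum_ix_i^2\Big)^{k_0/2}.
\end{equation}

The real Puiseux series in $s$, ordered by the sign of the lowest-order coefficient, form a real closed field $\mathbb K\supset\R[[s]]$. The map $\Lambda$ sends $\R$ isomorphically onto a real closed subfield of $\mathbb K$. Let $p^\Lambda$ be the polynomial obtained by applying $\Lambda$ to the coefficients of $p$. Then \eqref{eq:growth} holds for $p^\Lambda$ over $\Lambda(\R)$. By the Tarski--Seidenberg principle, a first-order statement over a real closed field remains true in every real closed extension \citep[Chapter 5]{BCR98}. So \eqref{eq:growth} holds for $p^\Lambda$ over $\mathbb K$.

We apply it to $\xi$, for which $\sum_i\xi_i^2=|v|^2s^2+O(s^3)\le r$. This gives
\[
\Lambda(p)=p^\Lambda(\xi)\ge c'\Big(\sum_i\xi_i^2\Big)^{k_0/2}=c'|v|^{k_0}s^{k_0}+O(s^{k_0+1})
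\]
in $\mathbb K$, which contradicts \eqref{eq:small}.
\end{proof}

\subsection{Dense Nonuniqueness and the Examples}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
By (K1), every Fr\'echet function is semiconcave on a kink chart, that is, concave up to a quadratic. If a sum of semiconcave functions has an interior minimum at $x$, then every choice of supergradients of the summands at $x$ adds up to zero. Each summand then has a unique supergradient and is differentiable at $x$.

Suppose that the lemma fails. Then there are $P\in\mathcal D$ and $\tau\in(0,1)$ such that every $Q\ll\lambda$ with $\TV(P,Q)\le\tau$ has a unique mean. Let $x=\bar P$, let $U\ni x$ be a kink chart, let $B\subset U$ be a closed Euclidean ball centered at $x$, and take $y$ from (K3). By the first paragraph, $\nabla F_P(x)=0$. With the measures \eqref{eq:nu}, define
\[
Q_{z,s,h}=(1-s)\big((1-t)P+t\nu_z^h\big)+s\nu_y^h,\qquad z\in B,\quad s,h\in[0,1].
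\]
Here $t\in(0,\tau/2)$ is fixed so small that $\M(Q_{z,0,0})\subset U$ for all $z\in B$, which is possible by \eqref{eq:graph}. Consider three properties of a pair $(s,h)$:
\begin{itemize}
\item[(a)] $\M(Q_{z,s,h})\subset U$ for all $z\in B$;
\item[(b)] $\rho(w,z)<\rho(x,z)$ for all $z\in\partial B$ and $w\in\M(Q_{z,s,h})$;
\item[(c)] $x\notin\M(Q_{z,s,h})$ for all $z\in B$.
\end{itemize}
By \eqref{eq:graph} and the compactness of $B$, each property holds on an open subset of $[0,1]^2$.

Property (a) holds at $(0,0)$, and so does (b). Indeed, let $z\in\partial B$. By honesty and (K2), the derivative of $\rho(\cdot,z)$ at $x$ in the direction $z-x$ is negative. Since $\nabla F_P(x)=0$, the point $x$ is not a mean of $Q_{z,0,0}$. Every mean $w$ thus satisfies
\[
(1-t)F_P(w)+t\rho(w,z)<(1-t)F_P(x)+t\rho(x,z),
\]
and $F_P(w)\ge F_P(x)$ gives (b). Property (c) holds at $(s,0)$ for every $s>0$, because the summand $s\rho(\cdot,y)$ is not differentiable at $x$. We choose first a small $s\in(0,\tau/2)$ and then a small $h>0$, so that all three properties hold.

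Now $Q_{z,s,h}\ll\lambda$ and $\TV(P,Q_{z,s,h})\le\tau$, so this distribution has a unique mean $\mu(z)$. By \eqref{eq:graph}, (a) and (c), the map $\mu\colon B\to U\setminus\{x\}$ is continuous. For $z\in\partial B$, both $z$ and $\mu(z)$ lie in the convex set $\{w\in U:\rho(w,z)<\rho(x,z)\}$, which does not contain $x$. So the inclusion $\partial B\to U\setminus\{x\}$ is homotopic, along segments, to a map that extends to $B$. But this inclusion is not null-homotopic, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
Fix $o\in\X$, and let $\Y$ and $K$ be the closed balls around $o$ of radii $R$ and $2R$. Every point of $\Y$ is closer to $o$ than to any point outside $K$. So Assumption~\ref{ass:C} holds.

(i) Choose $o$ with a cut point in $B(o,R)$. We show that a small coordinate ball $U$ around $o$ is a kink chart. The function $d^2$ is smooth near $(o,o)$, and its Hessian in the first variable is positive definite there. This gives (K2). For $t\in(0,1)$ we have
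\[
d^2(x,y)=\min_{w\in\X}\Big(\frac{d^2(x,w)}t+\frac{d^2(w,y)}{1-t}\Big),
\]
with a minimizer at distance $t\,d(x,y)$ from $x$. If $t$ and $U$ are small, then for $x\in U$ and $y\in\Y$ we may restrict $w$ to a fixed small neighborhood of $o$. Then $d^2(\cdot,y)$ is an infimum of functions with uniformly bounded Hessians, which gives (K1).

The cut time is continuous on the unit tangent bundle \citep[Chapter 10]{Le18}, so every $x$ near $o$ has a cut point in $B(o,R)$. The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$ \citep{Bi77}. Hence there is such a point $y\in\Y$. By the first variation formula, the two geodesics give distinct supergradients of $d^2(\cdot,y)$ at $x$. This is (K3).

Now apply Theorem~\ref{thm:norate} with $\lambda$ the Riemannian volume restricted to $\Y$. If $\X$ is compact, take $R>\diam\X$. Every point has a cut point, so $\Omega=\X$.

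(ii) Without cut points, $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from $T\X$ to $\X\times\X$, and $d^2(x,\exp_xv)=|v|^2$. This map is analytic, and hence so are its inverse and $d^2$. Theorem~\ref{thm:rootn} gives an estimator for each integer $R\ge1$. Use the one with the least $R$ whose ball $\Y$ contains the sample. With probability tending to one, this is the least $R$ whose ball contains $\supp P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Put $\ell=0$ in case (a) and $\ell=2$ in case (b). Let $\mathcal A$ be the set of smooth functions $g\ge0$ on the circle with $g<1$ and $|g''|<1$ whose zero set is a closed arc of length in $(\ell,2\pi)$. Its closure $\mathcal C$ in the Fr\'echet space $C^\infty$ is a nonempty Baire space. We attach a distribution $P_g$ to each $g\in\mathcal C$.

In case (a), let $P_g$ have density $f=\frac1{2\pi}-\frac1{4\pi}g''(\cdot-\pi)$. The second distributional derivative of $d^2(\cdot,y)$ is $2-4\pi\delta_{y+\pi}$. Hence $F_{P_g}''(x)=2-4\pi f(x+\pi)=g''(x)$, and by periodicity $F_{P_g}-g$ is constant. In case (b), let $P_g$ have density proportional to $2-g$. Then $F_{P_g}$ is a constant plus a positive multiple of $\kappa*g$.

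In both cases the density is smooth and positive, and $g\mapsto P_g$ is continuous in total variation. For $g\in\mathcal A$,
\[
\M(P_g)=\{x:g=0\text{ on }[x-\ell/2,x+\ell/2]\}
\]
is an arc of positive length. Let $x$ be an interior point of this arc. For small $\eps>0$, choose a smooth $\tilde g\ge0$ that vanishes exactly on $[x-\ell/2-\eps,x+\ell/2+\eps]$. For all small $t>0$ we have $g+t\tilde g\in\mathcal A$ and $\M(P_{g+t\tilde g})=[x-\eps,x+\eps]$. So every such $x$ is attainable at $g$, and Lemma~\ref{lem:baire} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proc}]
We take $\Y=K=\Sigma_m^k$ and show that every shape of rank $m$ lies in $\Omega$. The group acts freely on matrices of rank $m$. Near such a shape, the quotient is therefore a Riemannian manifold with distance $d$, and the quotient map has a smooth section $\iota$. The loss $\sin^2d$ is smooth near the diagonal, with positive definite Hessian in the first variable. This gives (K2) on a small coordinate ball. Moreover,
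\[
\rho(u,[y])=\min_{g\in SO(m)}\Big(1-\big(\tr(\iota(u)^Tgy)\big)_+^2\Big)
\]
is a minimum of functions with uniformly Lipschitz gradients, which gives (K1).

For (K3), let $x$ have rank $m$. Put $J=\operatorname{diag}(1,\dots,1,-1)$ and $y=cJ(xx^T)^{-1}x$, with $c>0$ chosen so that $\|y\|=1$. Then $\tr(x^Tgy)=c\tr(gJ)$. The matrix $gJ$ ranges over the orthogonal matrices of determinant $-1$, each of which has the eigenvalue $-1$. So the maximal trace is $m-2>0$, and it is attained at every hyperplane reflection. Since $y$ has rank $m$, distinct maximizers $g$ give distinct subgradients $gy$ of the convex function $\psi(\cdot,y)$ on $\R^{m\times(k-1)}$. Thus $\psi(\cdot,y)$ is positive and not differentiable at $x$. The identity
\[
\psi(x',y)=\|x'\|\sqrt{1-\rho\big([x'/\|x'\|],[y]\big)}
\]
shows that $\rho(\cdot,[y])$ is not differentiable at $[x]$.

Theorem~\ref{thm:norate} now applies. The distributions in $\mathcal D$ all of whose means have rank $m$ form an open set. It contains $\nu_{[x]}^h$ for small $h>0$, so it meets every dense $G_\delta$ set.
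\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wass}]
Put $\zeta_y=\frac12(\delta_y+\delta_{-y})$ and $\X=\{\zeta_y:y\in\R^m\}$. On this subspace of the Wasserstein space,
\[
\rho(\zeta_x,\zeta_y)=d^2(\zeta_x,\zeta_y)=\min_\pm|x\pm y|^2=|x|^2+|y|^2-2|\langle x,y\rangle| .
\]
Assumption~\ref{ass:C} holds with $\Y=\{\zeta_y:|y|\le1\}$ and $K=\{\zeta_y:|y|\le2\}$. A small ball around $x=e_1/2$ defines a kink chart. Indeed, (K1) holds with $C=1$, and (K2) holds because $\rho(\zeta_x,\zeta_z)=|x-z|^2$ on this ball. For (K3) take a unit vector $y\perp x$. Theorem~\ref{thm:norate}(i), with estimators taking values in the whole Wasserstein space, gives a distribution $P$ with a unique mean $\zeta_x$ in $\X$ that satisfies \eqref{eq:norate}.

It remains to show that $\zeta_x$ is the unique barycenter among all measures. For any probability measure $\xi$ on $\R^m$ with finite second moment, $d^2(\xi,\zeta_y)\ge\int\min_\pm|u\pm y|^2\,\xi(\mathrm du)$. Hence
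\[
\int d^2(\xi,\zeta)\,P(\mathrm d\zeta)\ \ge\ \int F_P(\zeta_u)\,\xi(\mathrm du)\ \ge\ F_P(\zeta_x),
\]
with equality for $\xi=\zeta_x$. So $\zeta_x$ is a barycenter, and every barycenter is concentrated on $\{x,-x\}$. All $\zeta_y$ have expectation zero, so centering $\xi$ lowers each $d^2(\xi,\zeta_y)$ by the squared norm of the expectation of $\xi$. Every barycenter therefore has expectation zero and equals $\zeta_x$.
\end{proof}

\end{document}
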